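# Gaussian and Cauchy-Tailed Bulk Feature Modes of High-Dimensional Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica and renormalization group (RG) theories of Gaussian Process regression take the joint distribution of the kernel's feature modes as an input, and usually assume it to be Gaussian. On image data, the modes look Gaussian over most of the spectrum and Cauchy-like at its lower end. Here we derive their distribution for a general class of kernels with i.i.d. data. We assume that the modes beyond a cutoff act as an input-dependent ridge, and that the remaining features have more than four bounded moments and self-averaging quadratic forms. We prove that the entries of any fixed number of bulk eigenvectors of the kernel matrix are asymptotically distributed as conditionally independent Gaussians. Their variance at each input is fixed by the renormalized ridge, continued to a negative bare value. This holds for all bulk modes simultaneously. The assumptions are met by deep bias-free ReLU kernels on isotropic data with norms bounded above and below, in every polynomial regime $N\asymp d^n$. There the bulk modes are Gaussian if the inputs have equal norms. If the squared norms have a positive Lipschitz density on an interval, the low-eigenvalue modes develop Cauchy tails as $N/d^n$ grows.

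## I. Introduction

Much of the universality seen in wide neural networks is explained by one hypothesis: that the eigenfunctions of their kernel behave as independent Gaussian variables over the data [2, 3]. The learning curve then depends only on the eigenvalues and on the coefficients of the target. Taken literally, the hypothesis fails even for data on a sphere, where the eigenfunctions are polynomials of one another. Yet the modes obtained by diagonalizing the kernel on a large dataset often do look Gaussian.

Howard, Jefferson, Maiti and Ringel [1] placed this issue at the center of a Wilsonian RG. The joint law $P[\varphi]$ of the feature modes determines their flow: Gaussian modes renormalize the ridge by a constant, and non-Gaussian modes make it depend on the input. They also measured $P[\varphi]$ on MNIST and CIFAR10, and found that the modes turn from Gaussian into Cauchy-like, and localize, as the eigenvalue decreases. This leaves a basic question open. What is $P[\varphi]$, and why does it take these two forms?

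One line of work avoids the question by proving the Gaussian predictions for spectra and test errors from concentration of quadratic forms [4–6]. It does not determine the law of a mode. A second line proves Gaussianity of eigenvectors for matrices built from independent entries [7, 8]. For dependent features, the strongest results we know are the local laws of [9, 10]. These give delocalization but not a limiting law, and they require quadratic forms to concentrate at the Gaussian rate, which fails for spherical harmonics of degree two and higher. Lorentzian variance profiles and heavy-tailed entries are known in Rosenzweig–Porter models, where a matrix built from independent entries is added to a diagonal one [11, 12]. Closest in spirit is the theorem of Backhausz and Szegedy [13]: all almost-eigenvectors of a random regular graph are Gaussian, with a variance that the theorem leaves undetermined.

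Here we compute $P[\varphi]$ for the bulk modes of a kernel matrix, under the hypotheses (H1)–(H3) of Sec. II. Let $b(x)$ be the local amplitude of the features, and let $\sigma_E^2(x)$ be the renormalized ridge at bare ridge $-E$, which is complex in the bulk. Theorem 1 states that modes with eigenvalues $E_1,\dots,E_m$ are distributed over the dataset as

$$
\psi^a(x)\ \propto\ \frac{\sqrt{b(x)}}{|\sigma^2_{E_a}(x)|}\,Z_a ,\qquad Z_1,\dots,Z_m\ \text{independent standard normals.}
$$

Thus the same input-dependent ridge that the RG produces also determines the non-Gaussianity of the modes. If amplitude and ridge are constant, the bulk modes are Gaussian, however strongly the population eigenfunctions depend on each other. If the continued ridge nearly vanishes on some inputs, the mode concentrates there. For ReLU kernels on isotropic data with varying norms, we show that this produces a Cauchy tail.

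The proof uses no local law. Sec. III treats Gaussian features, with exponentially small failure probability and in the presence of low-dimensional sources. Sec. IV shows that all non-Gaussianity of general features is carried by subexponentially many directions, which enter only as such sources. Sec. V applies the result to neural network kernels and to power-law spectra.

## II. Empirical Feature Modes and the Renormalized Ridge

Let $x_1,\dots,x_N$ be independent draws from a data measure $\mu$. Let $K(x,x')=\sum_k\lambda_k\phi_k(x)\phi_k(x')$, with $\phi_k$ orthonormal in $L^2(\mu)$ and $\lambda_1\ge\lambda_2\ge\dots$. Both $K$ and $\mu$ may depend on $N$. We give $\mathbb R^N$ the inner product $N^{-1}\sum_iv_iv_i'$. An *empirical feature mode* is a unit eigenvector $\psi$ of $\mathbf K=[K(x_i,x_j)]$. These are the modes measured in [1].

A cutoff $\kappa$ splits the kernel into $K_<$, with $k\le\kappa$, and $K_>$. We describe an input by a label $t(x)=(b(x),c(x))$, consisting of an amplitude and a ridge, and write $t_i=t(x_i)$. The label takes values in a fixed compact subset of $(0,\infty)\times[0,\infty)$, and its law converges to a measure $\varrho$. Put

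$$
\varphi(x)=\frac{(\phi_1(x),\dots,\phi_\kappa(x))}{\sqrt{b(x)}},\qquad w_k=\frac{N\lambda_k}{1+N\lambda_k},\qquad \nu_N=\frac1N\sum_{k\le\kappa}w_k\,\delta_{w_k}.
$$

Distances between measures are bounded-Lipschitz distances. We fix $p>4$, a constant $C_0$, and a finite measure $\nu$ on $[0,1]$ with $\nu((0,1))>0$. We assume that for every $\epsilon\in(0,1]$ there is a cutoff $\kappa=\kappa_\epsilon\asymp N$, nonincreasing in $\epsilon$, with the following properties as $N\to\infty$.

**(H1) Spectrum.** $N\lambda_\kappa$ is bounded away from zero, $N\lambda_{\kappa+1}\le\epsilon$, and $\nu_N$ is within $\epsilon$ of $\nu$.

**(H2) The greater modes act as a ridge.** With probability tending to one, $\|\mathbf K_>-\operatorname{diag}c(x_i)\|\le\epsilon$ in operator norm.

**(H3) The lesser modes self-average.** For all $g$ we have $\mathbb E|g\cdot\varphi|^p\le C_0\|g\|^p$. Moreover $\max_i\big|\|\varphi(x_i)\|^2/\kappa-1\big|\to0$ in probability, and

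$$
\sup_{\|A\|\le1}\mathbb E\,\big|\varphi^\top A\varphi-\operatorname{tr}A\big|=o(N).\tag{1}
$$

Condition (1) is the usual one for the Marchenko–Pastur law [5]. No rate is required. Now consider the equations

$$
\sigma_E^2(t)=-E+c+b\,s,\qquad q=\int\frac{b\,d\varrho(t)}{\sigma^2_E(t)},\qquad s=\int\frac{d\nu(w)}{1-w+qw}.\tag{2}
$$

The last integral is the limit of $\sum_k\lambda_k/(1+N\lambda_kq)$, the variance left unlearned in the lesser modes. At $E=-\sigma^2<0$, Eq. (2) is therefore the self-consistent, input-dependent renormalization of a bare ridge $\sigma^2$, cf. [1, 14]. We continue it to positive $E$, and define the *bulk* $\mathcal B$ as the set of real $E$ for which (2) has a solution with $\operatorname{Im}s<0$. Appendix A shows that $\mathcal B$ is open and that this solution is unique and continuous in $E$. For $E\in\mathcal B$ set

$$
\mathcal N_E=\int\frac{b\,d\varrho}{|\sigma_E^2|^2},\qquad V_E(t)=\frac{b}{\mathcal N_E\,|\sigma^2_E(t)|^2}.\tag{3}
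$$

**Theorem 1.** *Assume (H1)–(H3). Fix $m\ge1$, a compact set $I\subset\mathcal B$, a bounded Lipschitz function $F$, and a sequence $\delta_N\to0$. Let $t\sim\varrho$ and the standard normals $Z_1,\dots,Z_m$ be independent. Then*

$$
\sup\Big|\frac1N\sum_iF\big(t_i,(\psi^a_i)_{a\le m}\big)-\mathbb E\,F\big(t,(\sqrt{V_{E_a}(t)}\,Z_a)_{a\le m}\big)\Big|\to0\tag{4}
$$

*in probability. The supremum runs over all $E_1,\dots,E_m\in I$ and all orthonormal $\psi^1,\dots,\psi^m$ with $\|(\mathbf K-E_a)\psi^a\|\le\delta_N$. With the same uniformity, the extensions $\hat\psi^a(x)=\sum_iK(x,x_i)\psi_i^a$ to new inputs satisfy*

$$
\int F\big(t(x),(\hat\psi^a(x))_a\big)\,d\mu-\mathbb E\,F\big(t,(\sqrt{b/\mathcal N_{E_a}}\,Z_a)_a\big)\to0.\tag{5}
$$

Since $\int V_E\,d\varrho=1$, the limit accounts for the entire norm of each mode. It is Gaussian exactly when $V_E$ is $\varrho$-almost surely constant. Its only nonzero fourth cumulants, up to permutations, are

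$$
U_{aaaa}=3\operatorname{Var}(V_{E_a}),\qquad U_{aaa'a'}=\operatorname{Cov}(V_{E_a},V_{E_{a'}})\quad(a\ne a').
$$

Of the two corrections in the Edgeworth expansion of [1], the shift of the conditional mean thus vanishes for this law, and the shift of the conditional variance is explicit.

Condition (1) cannot be dropped. For two identical clusters with no kernel between them, the other hypotheses can hold while each mode lives on half of the data.

For the proof we make the eigenvalue problem linear in the features. Let $W=\operatorname{diag}(w_k)$ and $\xi(x)=W^{1/2}\varphi(x)$. For $f\in\mathbb R^\kappa$ write $f(x)=f\cdot\xi(x)$ and $\|f\|_W^2=f\cdot Wf$. The latter is comparable to $\int f(x)^2d\mu$. With $\Delta_E(t)=(c-E)/b$, define a self-adjoint operator on pairs $u=(v,f)\in\mathbb R^N\oplus\mathbb R^\kappa$ by

$$
\mathcal L_Eu=\Big(\big[\Delta_E(t_i)v_i+f(x_i)\big]_i\ ,\ \ \frac1N\sum_iv_i\,\xi(x_i)-(1-W)f\Big).\tag{6}
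$$

We call the two parts the *site* and *mode* components, and write $P_1$ for the projection onto the first. To a unit vector $\psi$ we associate

$$
v_i=\sqrt{b(x_i)}\,\psi_i,\qquad f=(1-W)^{-1}\frac1N\sum_iv_i\,\xi(x_i).\tag{7}
$$

Then $\sqrt{b(x)}f(x)=\sum_iK_<(x,x_i)\psi_i$. The mode component of $\mathcal L_Eu$ vanishes, and on the event in (H2),

$$
\|\mathcal L_Eu\|\le C\big(\epsilon+\|(\mathbf K-E)\psi\|\big).\tag{8}
$$

Now fix $E_1,\dots,E_m\in\mathcal B$, and write $\mathcal L_a=\mathcal L_{E_a}$ and $G_a(t)=b/\sigma^2_{E_a}(t)$. A *test function* $F(t,v)$, with $v\in\mathbb R^m$, is either bounded and Lipschitz, or equal to $A(t)v^av^{a'}$ with $A$ Lipschitz. For a tuple $u^a=(v^a,f^a)$ we measure the departure from the claimed law by

$$
T_F(u)=\frac1N\sum_i\Big[F\big(t_i,(v_i^a)_a\big)-\mathbb E_{\tilde\xi}\,F\big(t_i,(|G_a(t_i)|\,f^a\cdot\tilde\xi)_a\big)\Big],\qquad\tilde\xi\sim\mathcal N(0,W).
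$$

On bounded sets, $T_F$ is Lipschitz for the norms $\|v^a\|$ and $\|f^a\|_W$. Constants $C$ may depend on $m$, $F$, the energies, and the constants of the hypotheses at $\epsilon=1$. They never depend on $\epsilon$, on $N$, or on the small parameters introduced below.

## III. Modes of Gaussian Features

In this section the labels are deterministic, and the vectors $\xi(x_i)$ in (6) are replaced by independent $\tilde\xi_i\sim\mathcal N(0,W)$, where $0<w_k\le1$ and $\kappa=O(N)$. We allow the equation $\mathcal L_au=0$ to fail arbitrarily on a subspace of small dimension. This freedom will later absorb the non-Gaussian effects.

**Proposition 2.** *For every test function $F$ and every $\theta>0$ there are $\delta,\omega>0$ with the following property. Suppose that $\nu_N$ is within $\delta$ of $\nu$, and that the empirical law of the labels is within $\delta$ of $\varrho$. Let $\Pi=\Pi_1\oplus\Pi_2$ be a deterministic orthogonal projection of rank at most $\delta N$. For large $N$, with probability at least $1-e^{-\omega N}$, every tuple with*

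$$
\|u^a\|\le1,\qquad\|(1-\Pi)\mathcal L_au^a\|\le\delta\qquad(a\le m)\tag{9}
$$

*satisfies $|T_F(u)|\le\theta$ and*

$$
\|P_1\mathcal L_au^a\|\le\theta,\qquad\|\Pi_1v^a\|\le\theta.\tag{10}
$$

### A. Outgoing and incoming waves

We first determine second moments.

**Lemma 3.** *Proposition 2 holds with the bound on $T_F$ replaced by*

$$
\Big|\frac1N\sum_iA_i\Big(v^a_iv^{a'}_i-|G_a(t_i)G_{a'}(t_i)|\,f^a\cdot Wf^{a'}\Big)\Big|\le\theta\qquad(a,a'\le m),\tag{11}
$$

*for any given deterministic $A_i\in[-1,1]$. The constants $\delta,\omega$ do not depend on the $A_i$.*

*Proof.* In orthonormal coordinates, $\mathcal L_E=\mathcal D+\sum_{ik}g_{ik}B_{ik}$ with independent standard normals $g_{ik}$, where

$$
\mathcal D=\Delta_E\oplus(W-1),\qquad B_{ik}=\sqrt{w_k/N}\,(e_ie_k^*+e_ke_i^*).
$$

We first work in the free model, in which $g_{ik}$ is replaced by $\ell_{ik}+\ell_{ik}^*$. Here the $\ell_{ik}$ are creation operators on the full Fock space, so they are isometries with orthogonal ranges. The algebra below is related to Lehner's method for norms of free operators [15].

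With $\ell=\sum B_{ik}\otimes\ell_{ik}$ we have $\mathcal L_E=\mathcal D+\ell+\ell^*$ and

$$
\ell^*(Y_1\oplus Y_2)\,\ell=\tfrac1N\operatorname{tr}(WY_2)\ \oplus\ \tfrac1N\operatorname{tr}(Y_1)\,W.\tag{12}
$$

Let $\Omega=1\oplus W$ and $|y|^2=\langle y,\Omega y\rangle$. By (12), $\ell^*\ell\preceq C\Omega$. Given the solution of (2), define

$$
\Sigma=(-s)\oplus qW,\qquad G=(\mathcal D-\Sigma)^{-1},\qquad J=\operatorname{Im}\Sigma .
$$

Then $G$ and $G^{-1}$ are bounded and diagonal, and the site entries of $G$ are $b/\sigma_E^2$. Also $\Omega/C\preceq J\preceq C\Omega$ and $\bar GJG=\operatorname{Im}G$. By (2) and (12), $\ell^*G\ell=\Sigma+O(\delta)\Omega$, where $O(\delta)$ is a scalar on each block. Expanding $\mathcal L_E=\bar G^{-1}+\bar\Sigma+\ell+\ell^*$ therefore gives

$$
\ell^*\bar G\,\mathcal L_E=(1+\ell^*\bar G)(\ell^*+\bar\Sigma)+O(\delta)\Omega.\tag{13}
$$

For $u$ satisfying (9) in the free model, set

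$$
u_+=\tfrac i2J^{-1}(\ell^*+\bar\Sigma)u,\qquad u_-=-\tfrac i2J^{-1}(\ell^*+\Sigma)u,
$$

$$
y_+=(1+G\ell)u_+,\qquad y_-=(1+\bar G\ell)u_- .
$$

We have $|u_\pm|\le C$ because $\|\Omega^{-1/2}\ell^*\|\le C$. The definitions give $u_++u_-=u$ and $\Sigma u_++\bar\Sigma u_-=-\ell^*u$, and hence

$$
\mathcal L_Eu=G^{-1}y_++\bar G^{-1}y_-.\tag{14}
$$

Using $\ell^*\bar GJG\ell=J+O(\delta)\Omega$ and then (13),

$$
\langle y_+,Jy_+\rangle=2\operatorname{Re}\langle u_+,(1+\ell^*\bar G)Ju_+\rangle+O(\delta)=\operatorname{Re}\langle G\ell u_+,\,i\mathcal L_Eu\rangle+O(\delta).
$$

Split $\mathcal L_Eu$ along $1-\Pi$ and $\Pi$. The first part has norm at most $\delta$. For the second, (12) and the rank of $\Pi$ give $\|\Pi G\ell u_+\|\le C\sqrt\delta$. The same argument applies to $u_-$, so $|y_\pm|\le C\delta^{1/4}$. Thus $u$ is a sum of two waves,

$$
u_+\approx-G\ell u_+,\qquad u_-\approx-\bar G\ell u_-,\tag{15}
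$$

where $\approx$ allows an error $O(\delta^{1/4})$, measured by $|\cdot|$ for vectors. The first bound in (10) now follows from (14). The second follows from (15) and the bounds on $\Pi G\ell u_+$ and $\Pi\bar G\ell u_-$.

For (11), let $z$ be one of $u^a_\pm$ and $z'$ one of $u^{a'}_\pm$. Let $G,G'$ now denote the matrices appearing in (15) for these two waves. Put $\zeta_1=\langle z,P_1z'\rangle$ and $\zeta_2=\langle z,(0\oplus W)z'\rangle$. Inserting (15) and using (12),

$$
\langle z,(A\oplus0)z'\rangle\approx\zeta_2\,\frac1N\sum_iA_i\bar G_{ii}G'_{ii},\qquad\zeta_2\approx\zeta_1\int w\,\bar GG'\,d\nu .
$$

Taking $A=1$ yields

$$
\zeta_2\Big(1-\int\bar GG'\,d\varrho\int w\,\bar GG'\,d\nu\Big)\approx0 .
$$

By Appendix A the bracket is nonzero unless $G=G'$. So either $\zeta_2\approx0$ or $\bar GG'=|GG'|$. In both cases

$$
\langle z,(A\oplus0)z'\rangle\approx\zeta_2\,\frac1N\sum_iA_i|G_{ii}G'_{ii}|.
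$$

Summing over the four choices of signs gives (11) in the free model. Appendix B transfers (10) and (11) to the Gaussian matrix, with exponentially small failure probability. ∎

### B. Rotation invariance

*Proof of Proposition 2.* Lemma 3 covers (10) and quadratic $F$. For bounded Lipschitz $F$, we show that all solutions lie near a random subspace of small dimension, and then argue as in Milman's proof of Dvoretzky's theorem. Choose $\theta_1$, $\theta_2$ and $\delta$ sufficiently small, in this order. It suffices to prove $|T_F|\le C\theta$.

Partition the label space into finitely many cells of diameter at most $\theta_2$. Obtain $\mathcal L_a'$ from $(1\oplus(1-\Pi_2))\mathcal L_a$ by freezing $\Delta_{E_a}$ at one of its values in each cell. By (9) and Lemma 3, $\|\mathcal L'_au^a\|\le C\theta_2$. Hence $u^a$ is within $C\sqrt{\theta_2}$ of the range of $Q_a$, the spectral projection of $\mathcal L_a'^{\,*}\mathcal L'_a$ on $[0,\theta_2]$.

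Unit vectors in this range satisfy (9) with $C\sqrt{\theta_2}$ in place of $\delta$, and with $\Pi_1$ replaced by the projection onto any single site. Apply Lemma 3 for each site. With exponentially high probability, all site diagonal entries of $Q_a$ are at most $\theta_1^2$. Then $P_1Q_a$ has at most $\theta_1N$ singular values above $\sqrt{\theta_1}$.

Let $\mathcal V$ be the span, over all $a$, of the corresponding left singular vectors. On this event $\dim\mathcal V\le m\theta_1N$, and every $v^a$ is within $\theta$ of $\mathcal V$. Moreover, the law of $\mathcal V$ is invariant under the group $\prod_jSO(N_j)$ that rotates the $N_j$ sites within each cell $j$.

For a tuple $v$, let $C_j(v)=N_j^{-1}\sum_{i\in j}v_iv_i^\top$, an $m\times m$ matrix. Define $T'(v)$ like $T_F$, but with the Gaussian law $\mathcal N(0,C_j(v))$ at the sites of cell $j$. Realizing this law as $N_j^{-1/2}\sum_{i\in j}Z_iv_i$ shows that $T'$ is $C$-Lipschitz.

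Fix $v$ with $\|v^a\|\le2$, and apply a Haar-distributed element $O$ of the group. The matrices $C_j$ do not change. Cells with $\operatorname{tr}C_j>1/\theta$ contain at most $4m\theta N$ sites and contribute $O(\theta)$. The contribution of any other cell is $CN_j/(N\sqrt\theta)$-Lipschitz in its rotation, for the Hilbert–Schmidt norm. Its mean tends to zero uniformly, since either $N_j/N\to0$ or each rotated row is asymptotically $\mathcal N(0,C_j)$.

An $L$-Lipschitz function on $SO(n)$ is sub-Gaussian with variance proxy $CL^2/n$ [17]. The proxies of the cells sum to at most $C/(N\theta)$, so

$$
\mathbb P\big(|T'(Ov)|>C\theta\big)\le2e^{-N\theta^3/C}.
$$

The tuples in $\mathcal V$ with $\|v^a\|\le 2$ have a $\theta$-net of size $(C/\theta)^{m^2\theta_1N}$. For small $\theta_1$, invariance and a union bound give $|T'|\le C\theta$ on all of them, and hence on all solutions.

Finally, apply (11) to the indicator of each cell, with tolerance $\theta^2$ divided by the number of cells. On average over sites, the covariances in $T'$ and $T_F$ then differ by $O(\theta^2)$. The matrix square root is $\tfrac12$-Hölder, so $|T'-T_F|\le C\theta$. ∎

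## IV. Modes beyond the Gaussian

### A. Relevant and irrelevant directions

We return to general features, at a fixed $\epsilon$. Although (1) concerns only quadratic forms, it confines non-Gaussianity of every order to a small set of directions. This resembles the regularity lemmas for Gaussian polynomials and the notion of gradient complexity [18], and the counting step is borrowed from the proof of the dual Sudakov inequality [19].

**Lemma 4.** *There are $\eta_N\to0$, with $\eta_N\ge N^{-1/8}$, and deterministic sets $\mathcal U$ of unit vectors in $\mathbb R^\kappa$, with $\eta_N^{-2}\log(1+|\mathcal U|)=o(N)$, such that the following holds. Call $g$ irrelevant if $\|g\|\le1$ and $|g\cdot e|\le\eta_N$ for all $e\in\mathcal U$. For every fixed $R$,*

$$
\mathbb E\,e^{i\beta\cdot t+i(h+g)\cdot\varphi}=e^{-\|g\|^2/2}\,\mathbb E\,e^{i\beta\cdot t+ih\cdot\varphi}+o(1),\tag{16}
$$

*uniformly over $|\beta|\le R$, $\|h\|\le R$, and $g\perp h$ with $g/R$ irrelevant.*

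*Proof.* We measure the failure of Gaussian integration by parts by the vector

$$
D_\beta(y)=\mathbb E\big[e^{i\beta\cdot t+iy\cdot\varphi}(\varphi-iy)\big].
$$

We will use that $\|\mathbb E[z\varphi]\|\le C\|z\|_{L^2}$ for scalar functions $z$. The Jacobian of $D_\beta$ is the sum of a rank-one matrix of norm at most $C\|y\|$ and

$$
i\,\mathbb E\big[e^{i\beta\cdot t+iy\cdot\varphi}(\varphi\varphi^\top-1)\big].
$$

This matrix has operator norm at most $C$. By (1) and duality, its trace norm is $o(N)$. Its squared Frobenius norm is therefore $o(N)$, uniformly in $y$ and $\beta$.

Fix $R$ and a large $\tau$. For $\|h\|\le R$, draw $y$ from $\mathbb P_h=\mathcal N(h,\tau^2/\kappa)$. By the Gaussian Poincaré inequality, the total variance of $D_\beta(y)$ is $o(1)$. Its mean is

$$
\mathbb E\Big[e^{i\beta\cdot t+ih\cdot\varphi-\tau^2\|\varphi\|^2/2\kappa}\big((1+\tau^2/\kappa)\varphi-ih\big)\Big]=e^{-\tau^2/2}D_\beta(h)+o(1).
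$$

So for fixed $\theta>0$ and large $N$, the set

$$
\mathcal A_h=\{y:\|e^{\tau^2/2}D_\beta(y)-D_\beta(h)\|\le\theta\}
$$

has $\mathbb P_h(\mathcal A_h)\ge1/2$. Cauchy–Schwarz applied to $d\mathbb P_h/d\mathbb P_0$ gives $\mathbb P_0(\mathcal A_h)\ge\frac14e^{-\kappa R^2/\tau^2}$. These sets are disjoint for $2\theta$-separated values of $D_\beta(h)$, so there are at most $4e^{\kappa R^2/\tau^2}$ such values.

Since $\tau$ is arbitrary and $D_\beta$ is Lipschitz in $\beta$, the set $\{D_\beta(h):|\beta|,\|h\|\le R\}$ has a $1/R$-net of size at most $e^{N/R^5}$ for large $N$. Let $R=R_N\to\infty$ slowly enough that this remains true and $R_N\le N^{1/16}$. Put $\eta_N=R_N^{-2}$, and let $\mathcal U$ consist of the normalized real and imaginary parts of the net points. These points have norm at most $CR_N$. Hence $|g\cdot D_\beta(y)|\le C/R_N$ for irrelevant $g$ and $|\beta|,\|y\|\le R_N$.

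For $g,h$ as in the statement, the function $\Psi(\tau)=\mathbb E\,e^{i\beta\cdot t+i(h+\tau g)\cdot\varphi}$ obeys

$$
\Psi'(\tau)=i\,g\cdot D_\beta(h+\tau g)-\tau\|g\|^2\Psi(\tau).
$$

The first term is $o(1)$ on $[0,1]$. Integrating gives (16). ∎

In the rest of this subsection and in the next, assume that $W$ has $O(\sqrt N)$ distinct eigenvalues. We will arrange this by rounding. For a $W$-invariant subspace $\mathcal R\subset\mathbb R^\kappa$, let

$$
\mathcal S(\mathcal R)=\{g\perp\mathcal R:\ \|g\|\le1,\ |g\cdot W^{1/2}e|\le\eta_N\text{ for all }e\in\mathcal U\}.
$$

An *extension* of $\mathcal R$ is the smallest $W$-invariant subspace containing $\mathcal R$ and a choice of at most $m\eta_N^{-2}$ vectors $W^{1/2}e$, with $e\in\mathcal U$. There are $e^{o(N)}$ extensions, and each adds $O(N^{3/4})$ dimensions. We will use the following fact twice.

> **Splitting.** For any $m$ vectors in the unit ball, there is an extension $\mathcal R'$ of $\mathcal R$ such that their projections onto $\mathcal R'^\perp$ lie in $\mathcal S(\mathcal R')$.

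Indeed, as long as some projection violates the constraint for some $e$, adjoin $W^{1/2}e$. Each step lowers the sum of the squared norms of the projections by at least $\eta_N^2$.

### B. Replacing the irrelevant directions

Fix a $W$-invariant $\mathcal R$ and boundedly many vectors $h_j\in\mathcal R$ of bounded norm. The *hybrid model* keeps the values $t_i$ and $h_j(x_i)$. For $g\in\mathcal S(\mathcal R)$ it replaces $g(x_i)$ by $g\cdot\tilde\xi_i$, with $\tilde\xi_i\sim\mathcal N(0,W)$ independent of everything else. This is a conditional Gaussian model in the sense of [21]. We compare it with the original by the replacement method of [20], applied here to a min–max problem on the exponential scale.

**Lemma 5.** *Let*

$$
H=\min_y\max_zH_{yz},\qquad H_{yz}=c_{yz}+\frac1N\sum_iL_{iyz},
$$

*where $y,z$ range over deterministic sets of size $e^{O(N)}$ and the $c_{yz}$ are constants. Suppose that $L_{iyz}$ is a uniformly bounded, uniformly Lipschitz function of $t_i$, of the $h_j(x_i)$, and of $g_{yz}(x_i)$ for some $g_{yz}\in\mathcal S(\mathcal R)$. Suppose also that $H\ge0$ in both models. Then for fixed $\delta,\omega>0$,*

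$$
\mathbb P_{\rm hybrid}(H\le2\delta)\le e^{-2\omega N+o(N)}\quad\Longrightarrow\quad\mathbb P(H\le\delta)\le e^{-\omega N+o(N)},
$$

*uniformly over $\mathcal R$, the $h_j$, and all such $H$.*

*Proof.* Take any fixed number of vectors $g_l\in\mathcal S(\mathcal R)$. Since $\mathcal R$ is $W$-invariant, $W^{1/2}g_l\perp W^{1/2}h_j$. The irrelevant vectors form a symmetric convex set, so (16) applies to bounded linear combinations. The characteristic functions of $(t,h_j(x),g_l(x))$ in the two models therefore differ by $o(1)$. These laws are tight, so the same holds for expectations of bounded Lipschitz functions, uniformly.

Let $\Lambda=\omega/\delta$. For a large fixed $n$ define

$$
\mathcal Z=\sum_y\Big(\sum_ze^{nNH_{yz}}\Big)^{-1},\qquad\text{so that}\qquad\mathcal Z^{\Lambda/n}=e^{-\Lambda NH+O(N/n)}.
$$

Let $\mathcal Z_{-i}$ be the same sum with the terms $L_{iyz}$ deleted. Then

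$$
\mathcal Z/\mathcal Z_{-i}=\Big\langle\big\langle e^{nL_{iyz}}\big\rangle_{z|y}^{-1}\Big\rangle_y ,
$$

where the brackets are probability averages that do not depend on the $i$th data point. Both averages lie in a fixed compact subset of $(0,\infty)$.

On that set, approximate the reciprocal and the power $\Lambda/n$ uniformly by polynomials. This turns $(\mathcal Z/\mathcal Z_{-i})^{\Lambda/n}$ into a fixed linear combination of averages of products of boundedly many factors $e^{nL_{iyz}}$. By the first paragraph, its expectation over the $i$th point agrees in the two models up to a factor $1+o(1)$.

Replacing the points one at a time changes $\log\mathbb E\,\mathcal Z^{\Lambda/n}$ by $o(N)$. As $n$ is arbitrary, the same holds for $\log\mathbb E\,e^{-\Lambda NH}$. In the hybrid model this expectation is at most $e^{-2\omega N+o(N)}$. Markov's inequality finishes the proof. ∎

### C. The relevant directions drop out of the bulk

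We need one further published estimate. Let $X_1,\dots,X_N$ be independent vectors, in any dimension, with $\mathbb E|g\cdot X_i|^p\le C_0\|g\|^p$ and $p>4$. Theorem 2.1 of [22] implies that there are $C,\iota>0$, depending only on $p$ and $C_0$, with the following property. For each $j\le N$, with probability $1-O(N^{-\iota})$,

$$
\Big|\big\|\textstyle\sum_iz_iX_i\big\|^2-\sum_iz_i^2\|X_i\|^2\Big|\le C(j/N)^{\iota}\big(N+\max_i\|X_i\|^2\big)\tag{17}
$$

for all $z$ with $\sum z_i^2=1$ and at most $j$ nonzero entries.

Apply this at the cutoff $\kappa_1$. We obtain $C,\theta_0>0$, independent of $\epsilon$, such that with probability tending to one

$$
\frac1N\sum_ig(x_i)^2\le C\|g\|^2,\qquad\|v\|\le C\,\Big\|\frac1N\sum_iv_i\,\xi(x_i)\Big\|_W\tag{18}
$$

for all $g$, and for all $v$ supported on at most $\theta_0N$ sites. In the first bound, the modes $k>\kappa_1$ are controlled by $w_k/N\le\lambda_k$ and (H2) at $\epsilon=1$. In the second we keep only the modes $k\le\kappa_1$, on which $w_k$ is bounded below.

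**Proposition 6.** *Assume (H1)–(H3). For every test function $F$ and every $\theta>0$ there is $\delta>0$ such that the following holds for each $\epsilon\le\delta$. With probability tending to one, every tuple with $\|u^a\|\le1$ and $\|\mathcal L_au^a\|\le\delta$ satisfies $|T_F(u)|\le\theta$. Moreover, under $\mu$ the law of $(t(x),(f^a(x))_a)$ is within $\theta$ of that of $(t(x),(f^a\cdot\tilde\xi)_a)$.*

*Proof.* It suffices to obtain these bounds with $C\sqrt\theta$ in place of $\theta$, for small $\theta$. Round each $w_k$ up to a multiple of $1/\lceil\sqrt N\rceil$. By (17), this changes $\mathcal L_a$, $\nu_N$ and the quantities in the statement by $o(1)$, and it preserves (18).

*Step 1: constants.* Let $\delta_1,\omega$ be given by Proposition 2. Decrease $\omega$ so that $\omega\le\theta^2$, and so that the empirical law of the labels is within $\delta_1/2$ of $\varrho$ except with probability $e^{-\omega N}$. The latter is possible by compactness and Hoeffding's inequality.

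Choose $\delta_2$ with $C\sqrt{\delta_2}\le\min(\delta_1,\theta)$, so small that there are at most $e^{\omega N/2}$ sets of at most $2m\sqrt{\delta_2}N$ sites. Put $\delta=\delta_2/C$. In both places $C$ is a sufficiently large constant. Next choose $M$ so large that

$$
m/M^2\le\min(\delta,\theta_0),\qquad\sum_{j\le mN/M^2}\binom Nj(C/\delta)^{mj}\le e^{\omega N/8}.
$$

Let $\chi$ clip real numbers to $[-M/\delta,M/\delta]$. None of these choices depends on $\epsilon$.

*Step 2: frames and witnesses.* A *frame* records the large entries of a solution and its relevant part. It consists of:

- a set $S$ of at most $mN/M^2$ sites;
- vectors $r^a$ from a $\delta$-net of the ball of radius $C$ in the span of $\{\xi(x_i):i\in S\}$;
- an extension $\mathcal R$ of the smallest $W$-invariant subspace containing the $r^a$;
- vectors $f_0^a$ from a $\delta$-net of the unit ball of $\mathcal R$.

There are at most $e^{\omega N/8+o(N)}$ frames, and each depends on the data only through $(x_i)_{i\in S}$.

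Given a frame, consider the tuples $(v^a,f_1^a)$ of norm at most one with $f^a_1\in\mathcal S(\mathcal R)$, $|v^a_i|\le M$, and $v^a=0$ on $S$. Fix a $\delta$-net inside this set of tuples, and a $\delta$-net inside $\mathcal S(\mathcal R)$. A tuple of the first net is a *$\vartheta$-witness* if two requirements are met. First, for all $a$ and all $g$ in the second net,

$$
\frac1N\sum_{i\notin S}\min\big\{1,\,|\Delta_{E_a}(t_i)v_i^a+f_0^a(x_i)+f_1^a(x_i)|\big\}\le\vartheta,\tag{19}
$$

$$
\frac1N\sum_{i\notin S}v_i^a\,\chi(g(x_i))-g\cdot(1-W)f_1^a\le\vartheta.\tag{20}
$$

Second, with $\chi^a_i=\chi\big((Wr^a)(x_i)\big)$ and a constant $C_1$ fixed in Step 3, at least one of the following holds:

(i) $\|f_0^a\|_W\ge C_1\theta$ for some $a$;

(ii) $-\frac1N\sum_{i\notin S}\big[v^a_i\chi^a_i+\theta(\chi^a_i)^2\big]\ge\theta-\vartheta$ for some $a$;

(iii) $|T_F(v,f_1)|\ge2\theta-\vartheta$.

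*Step 3: the hybrid model has no witnesses.* Condition on $(x_i)_{i\in S}$ and fix a frame. Take the hybrid model whose retained vectors $h_j$ are the $f_0^a$ and the $Wr^a$, and draw $\tilde\xi_i$ for all sites. Except with probability $e^{-N}$, the Gaussian vectors obey the first bound of (18); see Appendix B. Suppose that $u^a=(v^a,f_1^a)$ is a $2\delta_2$-witness.

By (19), there is a set $S'$ of at most $2m\sqrt{\delta_2}N$ sites such that, outside $S\cup S'$, each site entry of $\mathcal L_au^a$ is within $\sqrt{\delta_2}$ of $-f_0^a(x_i)$.

Let $y^a$ be the mode component of $\mathcal L_au^a$, so that $\|y^a\|\le C$. Removing the clipping in (20) costs at most $\delta N^{-1}\sum_i(g\cdot\tilde\xi_i)^2\le C\delta$. Hence $g\cdot y^a\le C\delta_2$ for all $g\in\mathcal S(\mathcal R)$. Split the vectors $y^a/C$ to obtain an extension $\mathcal R'$ of $\mathcal R$. The projection $y_\perp^a$ of $y^a$ onto $\mathcal R'^\perp$ then satisfies

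$$
\|y_\perp^a\|^2=y^a_\perp\cdot y^a\le C\delta_2 .
$$

Let $\Pi_2$ project onto $\mathcal R'$. Let $\Pi_1$ project onto the span of the coordinates in $S\cup S'$ and of the vectors $(f_0^a(x_i))_i$ and $(\chi_i^a)_i$. We have shown that (9) holds with $\delta_1$, and the rank of $\Pi$ is at most $\delta_1N$.

Given all the $x_i$, there are at most $e^{\omega N/2+o(N)}$ possibilities for $\Pi$, and this list does not depend on the $\tilde\xi_i$. The labels on $S$ move the empirical law by at most $2\delta$. So, except with probability $e^{-\omega N/2+o(N)}$, Proposition 2 applies to every such $\Pi$.

Its bound on $T_F$ excludes (iii). Its bound on $\Pi_1v^a$ shows that the left side of (ii) is at most $\theta X-\theta X^2\le\theta/4$, where $X=\|\chi^a\mathbf 1_{S^c}\|$. This excludes (ii). Its bound on $P_1\mathcal L_au^a$, together with (19), gives

$$
\frac1N\sum_{i\notin S}\min\{1,|f_0^a(x_i)|\}\le2\theta .
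$$

On the other hand, the moment bound and the Paley–Zygmund inequality give $\mathbb E\min\{1,|f^a_0(x)|\}\ge\|f^a_0\|_W/C$. For a large constant $C_1$, Hoeffding's inequality therefore excludes (i), except with probability $me^{-\theta^2N}$. In total, a $2\delta_2$-witness exists with probability at most $e^{-\omega N/2+o(N)}$.

*Step 4: the original model has no witnesses.* Fix one of the alternatives, including the index in (i) or (ii) and the sign in (iii). The existence of a $\vartheta$-witness is then an event $H\le\vartheta$ as in Lemma 5. The minimum runs over tuples and the maximum over constraints, and $H\ge0$ because of (19). Thus a given frame has a $\delta_2$-witness with probability at most $e^{-\omega N/4+o(N)}$. By a union bound, with probability tending to one no frame has a $\delta_2$-witness.

*Step 5: conclusion.* Work on this event and on (18), and take $u^a=(v^a,f^a)$ as in the statement. Let $S=\{i:\max_a|v_i^a|>M\}$ and $\tilde v^a=v^a\mathbf 1_{S^c}$. Choose $r^a$ within $\delta$ of $N^{-1}\sum_{i\in S}v_i^a\xi(x_i)$. Split the $f^a$ to obtain $\mathcal R$. Let $f_1^a$ be the projection of $f^a$ onto $\mathcal R^\perp$, and choose $f_0^a$ within $\delta$ of $f^a-f_1^a$.

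The two components of $\|\mathcal L_au^a\|\le\delta+o(1)$ show that $(\tilde v,f_1)$ satisfies (19) and (20) with $\vartheta=C\delta$. For (20) we use that $g$ is orthogonal to $r^a$ and to $(1-W)f_0^a$. Moving to the nearest net point changes each expression by at most $C\delta$. As there is no witness, alternatives (i)–(iii) with $\vartheta=0$ all fail for $(\tilde v,f_1)$. Removing the clipping, we get

$$
\|f_0^a\|_W\le C\theta,\qquad-\frac1N\sum_i\tilde v_i^a\,(Wr^a)(x_i)\le C\theta,\qquad|T_F(\tilde v,f_1)|\le2\theta .
$$

Now take the inner product of the mode component of $\mathcal L_au^a$ with $Wr^a\in\mathcal R$:

$$
\|r^a\|_W^2=-\frac1N\sum_i\tilde v^a_i\,(Wr^a)(x_i)+Wr^a\cdot(1-W)f_0^a+O(\delta)\le C\theta .
$$

The second bound in (18) gives $\|v^a-\tilde v^a\|\le C\sqrt\theta$. Also $\|f^a-f_1^a\|_W\le C\theta$. Hence $|T_F(u)|\le C\sqrt\theta$. The statement under $\mu$ follows from (16), since each $W^{1/2}f_1^a$ is irrelevant. ∎

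*Proof of Theorem 1.* All the laws involved have bounded second moments, so we may assume that $F$ has compact support. Then $F(t,v/\sqrt b)$ is a test function.

Fix a small $\theta$ and a point of $I^m$. For energies near this point and small $\epsilon$, Eq. (8) shows that the pairs (7), rescaled to have norm at most one, satisfy the hypothesis of Proposition 6.

We first check that their norms $R_a=\|u^a\|$ are bounded. The two components of (6) give

$$
f^a\cdot(1-W)f^a=\frac1N\sum_iv^a_if^a(x_i)\le C .
$$

Proposition 6, applied to $u^a/R_a$ with the test function $(v^a)^2/b$, gives $\|f^a\|_W^2\le C+C\theta R_a^2$. Thus $R_a^2\le C+C\theta R_a^2$, and so $R_a\le C$.

The test functions $v^av^{a'}/b$ and orthonormality now give

$$
\delta_{aa'}=f^a\cdot Wf^{a'}\int\frac{|G_aG_{a'}|}{b}\,d\varrho+O(\theta).
$$

Hence $f^a\cdot Wf^{a'}=\delta_{aa'}/\mathcal N_{E_a}+O(\theta)$. Inserting this covariance into $T_F$ proves (4) up to $O(\sqrt\theta)$. The last part of Proposition 6 proves (5) to the same accuracy, because the greater modes contribute

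$$
\Big\|\sum_iK_>(\cdot,x_i)\psi_i\Big\|^2_{L^2(\mu)}\le\lambda_{\kappa+1}\sum_{ij}\psi_iK_>(x_i,x_j)\psi_j\le C\epsilon .
$$

The limit laws are continuous in the energies, and the constants in these last error terms are uniform on $I^m$. Cover $I^m$ by finitely many such neighborhoods, and let $\theta\to0$. ∎

## V. Neural Network Kernels and Power-Law Spectra

### A. Every polynomial regime

Let $x=\sqrt b\,\hat x$, with $\hat x$ uniform on the unit sphere of $\mathbb R^d$. The squared norm $b$ is independent of $\hat x$, and has a fixed law of mean one with compact support in $(0,\infty)$. Consider

$$
K(x,x')=\|x\|\,\|x'\|\sum_{j\ge0}\mathsf k_j\,(\hat x\cdot\hat x')^j,\qquad\mathsf k_j>0,\quad\sum_j\mathsf k_j<\infty.\tag{21}
$$

The Gaussian Process kernel and the neural tangent kernel of a fully connected bias-free ReLU network with at least two hidden layers have this form [23]. Indeed, the one-layer map $1/\pi+z/2+\dots$ has nonnegative Taylor coefficients, infinitely many of them nonzero. Its iterates therefore have only positive coefficients, and the tangent kernel adds nonnegative ones.

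Let $D_n\sim d^n/n!$ be the number of spherical harmonics of degree $n$. Fix $n\ge1$, let $N/D_n\to\gamma\in(0,\infty)$, and put $\mathsf k_>=\sum_{j>n}\mathsf k_j$. Appendix C verifies (H1)–(H3) with $c=\mathsf k_>b$. Eqs. (2) and (3) become

$$
s=\frac{\mathsf k_n}{1+\gamma\,\mathsf k_nq},\qquad q=\frac{\Theta(\zeta)}{\mathsf k_>+s},\qquad V_E(b)=\frac{\operatorname{Im}\zeta}{\operatorname{Im}\Theta(\zeta)}\,\frac b{|b-\zeta|^2},\tag{22}
$$

where $\zeta=E/(\mathsf k_>+s)$ and $\Theta(\zeta)=\mathbb E[b/(b-\zeta)]$.

If $b=1$, Eq. (22) is quadratic in $s$, and $\mathcal B$ is the open interval with endpoints $\mathsf k_>+\mathsf k_n(1\pm\sqrt\gamma)^2$. It carries a fraction $\min(1,1/\gamma)$ of the spectrum, and $V_E=1$ on it. **For inputs of equal norm, any fixed number of bulk modes are therefore asymptotically independent standard Gaussians, both on the dataset and, after normalization, on new inputs.** This holds even though every population eigenfunction is a function of the $d$ linear ones.

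### B. A solvable example: from Gaussian to Cauchy

Now let $b$ have a density $\rho$ that is positive and Lipschitz on its support $[b_-,b_+]$. Appendix D shows that the limiting spectrum is carried by $\mathcal B$. Theorem 1 then covers all but an arbitrarily small fraction of the modes. Let $\psi_E=\sqrt{V_E(b)}\,Z$ denote their limiting entry law.

**Corollary 7.** *In this setting, let $\gamma\to\infty$ after $d\to\infty$.*

*(a) If $E\in\mathcal B$ and $E\to\infty$, then $\psi_E$ converges in law to $\sqrt b\,Z$.*

*(b) Let $E=\mathsf k_>b_0$ with $b_-<b_0<b_+$, and put $\Theta_0=\Theta(b_0+i0)$. Then $E\in\mathcal B$ for large $\gamma$, and $\sqrt\gamma\,\psi_E$ converges in law to*

$$
Y=\frac{\sqrt{b_0b}}{|\Theta_0|}\,\frac Z{|b-b_0|},\qquad\mathbb P(|Y|>y)\sim\sqrt{\frac8\pi}\;\frac{b_0\,\rho(b_0)}{|\Theta_0|\;y}\quad(y\to\infty).\tag{23}
$$

*Moreover $\mathbb E\,\psi_E^4\asymp\gamma$.*

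*Proof.* (a) Identity (A1) reads

$$
\gamma\,\frac{|s|^2}{|\mathsf k_>+s|^2}\;\mathbb E\frac{b^2}{|b-\zeta|^2}=1 .
$$

If $\zeta$ stayed bounded along a subsequence, then $|s|\to\infty$ and the left side would diverge. Hence $|\zeta|\to\infty$, and $V_E(b)\to b$ uniformly.

(b) Since $\rho$ is Lipschitz, $\Theta$ extends continuously to $b_0$ from above, with $\operatorname{Im}\Theta_0=\pi b_0\rho(b_0)>0$. Write (22) as

$$
\gamma s=\Big[\frac1{\gamma\mathsf k_n}+\frac{\Theta(\zeta)}{\mathsf k_>+s}\Big]^{-1}.
$$

Let $\gamma s$ range over a closed disc around $\mathsf k_>/\Theta_0$ inside the lower half-plane. The right side tends uniformly to the center of the disc, so Brouwer's theorem provides a solution for large $\gamma$.

It follows that $\zeta\to b_0$ and $\gamma\operatorname{Im}\zeta\to b_0\operatorname{Im}\Theta_0/|\Theta_0|^2$. Substituting in $V_E$ gives the limit $Y$. Its tail follows by conditioning on $Z$ and dominated convergence. Finally, $\mathbb E\psi_E^4=3\,\mathbb EV_E^2\sim3/(2\pi\rho(b_0)\operatorname{Im}\zeta)$. ∎

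Part (a) describes the learnable band of degree $n$. Its modes are Gaussian up to the factor $\|x\|$, which is nearly constant when the norms are. Part (b) describes the unlearnable modes. By interlacing, the interval $\mathsf k_>[b_-,b_+]$ holds all but a fraction $O(1/\gamma)$ of the spectrum. These modes have a Cauchy tail however narrow the distribution of norms.

If $b$ is narrowly and nearly normally distributed around $b_0$, then $Y$ is close to a ratio of two independent normals, which is the Cauchy law itself. By Fatou's lemma, $N$ times the inverse participation ratio is asymptotically at least $\mathbb E\psi_E^4\asymp\gamma$. The model thus reproduces both trends reported in [1].

Eq. (5) adds a prediction that can be tested: on new inputs, the same modes are proportional to $\|x\|Z$. The heavy tail lives only on the dataset used to compute them.

### C. Power-law spectra

Let $\lambda_k=N^\alpha k^{-1-\alpha}$ with $\alpha>0$. The prefactor does not affect the modes. Take $b=1$ and $c=0$. Assume (H3) at all cutoffs $\kappa\asymp N$, its moment bound for all finite linear combinations, and $\sum_{k\le j}\phi_k(x)^2\le Cj$ for all $j$ and $x$.

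Take $\kappa=\lceil LN\rceil$. Bound the first $O(\log N)$ dyadic blocks of greater modes by (17), and the rest by their trace. This gives $\|\mathbf K_>\|\le CL^{-\alpha}$ with probability tending to one. So (H1) and (H2) hold for large $L$, and (2) becomes

$$
E=C_\alpha\,q^{-\alpha/(1+\alpha)}-\frac1q,\qquad C_\alpha=\int_0^\infty\frac{du}{1+u^{1+\alpha}} .
$$

For each $\arg q\in(0,\pi)$, exactly one value of $|q|$ makes $E$ real. The resulting $E$ is continuous in $\arg q$ and diverges as $\arg q\to\pi$. Hence $\mathcal B$ contains a half-line, and $V_E=1$ there. Under these assumptions the bulk modes of a power-law kernel are again jointly Gaussian.

## VI. Discussion

We have derived the joint law of the bulk empirical feature modes for kernels obeying (H1)–(H3). The law depends on the kernel and the data only through the spectrum $\nu$ and the distribution $\varrho$ of amplitude and ridge. In this sense the pair $(\nu,\varrho)$ labels a universality class. Every other statistic of the features is irrelevant: by Lemma 4 it is confined to subexponentially many directions, and by Proposition 6 no bulk mode has weight on them.

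The result has limits. It gives no rate of convergence. It says nothing about spectral edges, atoms of the spectrum, or the $o(N)$ leading modes, which need not be Gaussian. We have not verified the hypotheses for image data, so Sec. V B identifies a mechanism for the observed crossover and does not model MNIST quantitatively. Data with several classes would call for label-dependent covariances in (1), and hence for a functional version of (2). It would also be interesting to insert the cumulants found here into the RG flows of [1, 26].

## Appendix A: Solutions of the ridge equation

A solution of (2) with real $E$ and nonreal $s$, of either sign, defines functions $G(t)=b/\sigma_E^2(t)$ and $G(w)=-1/(1-w+qw)$. Taking imaginary parts in (2) shows that $\operatorname{Im}q$ and $\operatorname{Im}s$ have opposite signs, and that

$$
\int|G|^2d\varrho\int w\,|G|^2d\nu=1.\tag{A1}
$$

We claim that for two such solutions, $\int\bar GG'd\varrho\int w\,\bar GG'd\nu=1$ only if $(E,s)=(E',s')$.

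By (A1), this equation forces equality in both Cauchy–Schwarz inequalities. So for some constant $z$ we have $G'(t)=zG(t)$ almost everywhere for $\varrho$, and $G'(w)=G(w)/z$ almost everywhere for $w\,d\nu$. The first relation gives $q'=zq$. The second then gives $(1-z)(1-w)=0$ at some $w\in(0,1)$. Thus $z=1$, and $q'=q$, $s'=s$, $E'=E$ follow in turn.

Suppose that $s\ne s'$ both solve (2) at the same $E$, with negative imaginary parts. Subtracting the equations gives $\int GG'd\varrho\int w\,GG'd\nu=1$. The claim, applied to $\bar s$ and $s'$, would give $s'=\bar s$, which is impossible. So the solution is unique.

For the same reason, the derivative $\int G^2d\varrho\int w\,G^2d\nu$ of the map $s\mapsto q\mapsto s$ differs from one. By the implicit function theorem, $\mathcal B$ is open and $s$ is continuous on it.

## Appendix B: From the free model to Gaussian matrices

We use Theorem 2.1 of [16]. Let $X=X_0+\sum_jg_jX_j$ be a self-adjoint Gaussian matrix of size $n$, and let $X_{\rm free}$ be its free model. Put $\sigma^2=\|\sum_jX_j^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $X$. Then with probability at least $1-e^{-y^2}$, the spectrum of $X$ lies within

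$$
C\big(\sqrt{\sigma\upsilon}\,(\log n)^{3/4}+\upsilon y\big)
$$

of the spectrum of $X_{\rm free}$, where $C$ is universal. For the Gaussian part of $\mathcal L_a$ we have $\sigma\le C$ and $\upsilon\le CN^{-1/2}$, because $\operatorname{tr}W\le CN$. Its norm is thus at most $C$ except with probability $e^{-N}$.

Each bound in (10) and (11) is an upper bound on quadratic forms of the tuple $u$ of the type $Y_0+Y_1^*Y_1$. Here $Y_0$ is deterministic and self-adjoint, and $Y_1$ is zero or $P_1\mathcal L_a$. Let $Y_2=\bigoplus_a(1-\Pi)\mathcal L_a$.

Given $\theta'>0$, the argument of Sec. III A supplies $\delta'$ with the following property. In the free model, whenever $\delta\le\delta'$, the form is at most $\theta'$ on unit vectors with $\|Y_2u\|\le\delta'$. It is at most $C$ on all unit vectors. So with $\Lambda=C/\delta'^2$,

$$
Y_0+Y_1^*Y_1-\Lambda Y_2^*Y_2\preceq\theta'.\tag{B1}
$$

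The left side minus $\tau$ is a Schur complement of

$$
X_\tau=\begin{pmatrix}Y_0-\tau&Y_1^*&\sqrt\Lambda\,Y_2^*\\Y_1&-1&0\\\sqrt\Lambda\,Y_2&0&1\end{pmatrix}.
$$

For $\tau\in[2\theta',C]$, the free $X_\tau$ therefore has a spectral gap around zero whose size depends only on $\theta'$.

The Gaussian $X_\tau$ is affine in the $g_{ik}$, with $\sigma$ and $\sqrt N\upsilon$ bounded in terms of $\Lambda$. Apply the theorem on a fine finite grid of $\tau$, with $y$ a small multiple of $\sqrt N$. Except with probability $e^{-\omega N}$, the matrix $X_\tau$ is invertible on the whole interval. The norm bound excludes eigenvalues of the left side of (B1) above $C$. Thus (B1) holds for the Gaussian matrix with $2\theta'$ on the right.

Under (9), each form is then at most $2m\theta'+m\Lambda\delta^2$. Choosing $\theta'$ and then $\delta$ small completes the proof of Lemma 3.

## Appendix C: The hypotheses for neural network kernels

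Let $P_j$ be the Gegenbauer polynomials with $P_j(1)=1$, so that $\mathbb EP_j(\hat x\cdot\hat x')^2=1/D_j$. Each power $z^j$ is a convex combination of them, in which the weight of $P_j$ tends to one. The series in (21) therefore equals $\sum_j\mu_jP_j$, with $\mu_j\ge0$, $\sum\mu_j=\sum\mathsf k_j$ and $\mu_j\to\mathsf k_j$.

The eigenfunctions of $K$ are $\sqrt b$ times the spherical harmonics, with eigenvalues $\mu_j/D_j$. For every $\epsilon$ take $\kappa=D_0+\dots+D_n$. Then (H1) holds with $\nu=\gamma^{-1}w\,\delta_w$, where $w=\gamma\mathsf k_n/(1+\gamma\mathsf k_n)$.

For (H2), let $\mathbf P_j=[P_j(\hat x_i\cdot\hat x_{i'})]$. Proposition 3 of [24] implies that $\mathbb E\|\mathbf P_j-1\|\to0$ for fixed $j$ whenever $N\le d^{j-1/2}$. For $j>2n$, the Frobenius norm gives $\mathbb E\|\mathbf P_j-1\|\le N/\sqrt{D_{2n+1}}\to0$, uniformly in $j$. Summing over $j>n$ with weights $\mu_j$ proves (H2).

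For (H3), $\varphi$ is the vector of harmonics of degree at most $n$. Thus $\|\varphi\|^2=\kappa$, and the moment bound is hypercontractivity [25]. Let $\Gamma=\varphi(x)\cdot\varphi(x')$, so that $\|\Gamma\|_{L^4}^2\le C\|\Gamma\|_{L^2}^2=C\kappa$. On harmonics of degree $j\ge1$, the kernel $\Gamma^2$ has eigenvalue $\mathbb E[\Gamma^2P_j]\le C\kappa d^{-1/2}$. For a mean-zero function $z$ on the sphere, it follows that

$$
\|\mathbb E[z\varphi\varphi^\top]\|_F^2=\mathbb E[z(x)z(x')\Gamma^2]\le C\kappa d^{-1/2}\|z\|_{L^2}^2 .
$$

Take $z=\varphi^\top A\varphi-\operatorname{tr}A$ with $\|A\|\le1$. Then $\|z\|_{L^2}^2=\operatorname{tr}(A\,\mathbb E[z\varphi\varphi^\top])\le C\kappa d^{-1/4}\|z\|_{L^2}$, which proves (1).

## Appendix D: The limiting spectrum

For the kernel (21), replace all lesser eigenvalues by $\mathsf k_n/\kappa$, and replace $\mathbf K_>$ by $\mathsf k_>\operatorname{diag}(b_i)$. This changes $\mathbf K$ by a matrix of rank $o(N)$ plus one of norm $o(1)$, so the limiting spectrum is unaffected. Call the result $\mathbf K'$. With $\beta=\kappa/(N\mathsf k_n)$ and $\varphi_i=\varphi(x_i)$, define

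$$
R(z)=\Big(\beta+\frac1N\sum_i\frac{b_i\,\varphi_i\varphi_i^\top}{\mathsf k_>b_i-z}\Big)^{-1},\qquad\hat s=\frac{\operatorname{tr}R}N,\qquad s_i=\frac{\varphi_i^\top R_{-i}\varphi_i}N,
$$

where $R_{-i}$ omits the $i$th term. The Woodbury identity gives

$$
[(\mathbf K'-z)^{-1}]_{ii}=\frac1{b_i(\mathsf k_>+s_i)-z},\qquad\frac\kappa N=\beta\hat s+\frac1N\sum_i\frac{b_is_i}{b_i(\mathsf k_>+s_i)-z}.
$$

For $z<0$ we have $\|R_{-i}\|\le1/\beta$, so (1) implies $s_i-\hat s\to0$ in $L^1$. After replacing $s_i$ by $\hat s$, the right side of the second equation increases in $\hat s$ with slope at least $\beta$. Hence $\hat s$ converges to the positive solution of (2) at $E=z$.

Off $[0,\infty)$, the function $\hat s(z)$ is analytic and locally uniformly bounded, and $\operatorname{Im}\hat s\le0$ in the upper half-plane. By Vitali's theorem the solution $s(z)$ extends there. The spectrum converges to a law whose Stieltjes transform $\mathsf m$ obeys

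$$
1+z\,\mathsf m(z)=\Theta(\zeta)=\frac{\mathsf k_>+s}{\gamma}\Big(\frac1s-\frac1{\mathsf k_n}\Big),\qquad\zeta=\frac z{\mathsf k_>+s}.
$$

For $b=1$ this is the shifted Marchenko–Pastur law of [6].

If $b$ has a bounded density, then $\operatorname{Im}\Theta\le\pi\sup b\rho(b)$. The limiting law stays away from zero, so it is absolutely continuous. For almost every $E$, the boundary value $s(E+i0)$ exists and is finite and nonzero. If it is real, the last expression shows that the spectral density vanishes at $E$. Otherwise $E\in\mathcal B$. So $\mathcal B$ carries the whole limiting spectrum.
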